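# Sharp iteration bounds for weighted projections to the positive definite cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the bound $O(\sqrt m\kappa^2\log\rho^{-1})$ for Valkonen's unscaled interior point method for $\min_{X\ge0}\|BX-c\|_2$ can be improved. Here $X$ has order $m\ge3$, $\kappa$ is the condition number of $B^*B$, and $\rho$ is a sufficiently small fractional duality gap. For $\kappa\ge2$, the exact worst-case order of the method is $\sqrt{m\kappa}\log\rho^{-1}$. From a central starting point, a different centring parameter gives $\sqrt m\kappa^{1/4}\log\rho^{-1}$. In the worst case, no polygonal path in the method's neighbourhoods does better, whatever its directions.

We then drop the neighbourhoods and allow feasible Newton steps with any scaling, and any centring parameter and step length up to one. For each $m$ and $\kappa>1$, one problem with one central starting point still forces $\Omega(\sqrt m\log\rho^{-1})$ steps for all small $\rho$. It forces $\Omega(m\log\rho^{-1})$ steps if the centring parameters stay bounded away from one. The same holds for a linear semi-definite program with two constraints. The gap between the classical short-step and long-step bounds is therefore real.

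**Mathematics subject classification:** 90C22, 90C51, 90C60.

**Keywords:** semi-definite, interior point, projection, lower bound, condition number.

## 1. Introduction

Write $\mathcal S_m$ for the real symmetric $m\times m$ matrices. For an injective linear map $B:\mathcal S_m\to\mathbb R^N$ and a vector $c$, the weighted projection problem is

$$\min_{X\ge0}\|BX-c\|_2. \tag{P}$$

In terms of $M:=B^*B$ and $C:=B^*c$ it reads

$$\min_{X\ge0}\tfrac12\langle X,MX\rangle-\langle C,X\rangle. \tag{Q}$$

Every self-adjoint positive definite $M$ and every $C\in\mathcal S_m$ arise in this way. We count the iterations needed to reduce the duality gap by the factor $\rho$ when $M$ has condition number at most $\kappa$. Throughout, $L:=\log\rho^{-1}$.

Motivated by diffusion tensor imaging, Valkonen [14] proposed to solve (Q) without the scalings usual in semi-definite programming (SDP). The method takes the Alizadeh–Haeberly–Overton direction [1] and stays in a neighbourhood $\mathcal N^*_\bullet(\gamma)$ defined through $XS+SX$, where $S$ is the dual variable. The bounds proved in [14] are $O(\sqrt m\kappa^2L)$ for the centring parameter $\sigma=1-\gamma/\sqrt m$, and $O(m\kappa^2L)$ for fixed $\sigma$. The experiments there show only a slight dependence on $\kappa$, and fewer iterations than predicted. This raises the question of which factors are necessary.

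In scale-invariant neighbourhoods, the bound $O(\sqrt mL)$ is classical for monotone semi-definite complementarity problems, which include (Q) [6, 8]. For linear SDPs, Monteiro [7] proved it for the whole Monteiro–Zhang family, including the unscaled direction. Long-step methods with the Nesterov–Todd scaling have the bound $O(mL)$ [9].

The closest lower bounds that we know of are the following.

- For linear programs with $m$ inequalities, Todd and Ye [13] showed that long-step methods can need $\Omega(m^{1/3})$ iterations for a constant reduction of the gap.
- Bertsimas and Luo [4] proved the square-root bound tight for several potential reduction methods.
- Redundant Klee–Minty cubes [5] force $m^{1/2-\epsilon}$ iterations of a predictor-corrector method, as shown by Mut and Terlaky [10].
- The Riemannian bound of Nesterov and Todd [11] has order $\sqrt mL$, but concerns steps of bounded local norm.
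- Allamigeon et al. [2, 3] bound iterations by counting line segments in a neighbourhood. We borrow this viewpoint in Theorem 4.2.

None of these results involves $\kappa$. In the other direction, Vladu [15] reduced $\sqrt m$ to $m^{1/3}$ for non-negative quadratic programs whose Hessian is an M-matrix. One might hope for a similar gain in (Q) when $\kappa$ is close to one.

In this paper we give lower bounds that are sharp in $m$, $\kappa$ and $\rho$ simultaneously. The table lists the resulting worst-case orders for $m\ge3$, $\kappa\ge2$, fixed $\gamma$, small $\rho$ and central starting points. Newton steps are defined in Section 2.

| Class of methods | Earlier upper bound | Exact order |
|---|---|---|
| Method of [14], $\sigma=1-\gamma/\sqrt m$ | $\sqrt m\kappa^2L$ | $\sqrt m\kappa^{1/2}L$ |
| Method of [14], fixed $\sigma\le m/(m+\gamma)$ | $m\kappa^2L$ | $m\kappa^{1/2}L$ |
| Best polygonal path in $\mathcal N^*_F(\gamma)$ or $\mathcal N_2^*(\gamma)$ | $\sqrt m\kappa^2L$ | $\sqrt m\kappa^{1/4}L$ |
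| Best Newton steps, any scaling, no neighbourhood | $\sqrt mL$ | $\sqrt mL$ |

The lower bound in the last row holds for every fixed $\kappa>1$. It rises to $\Omega(mL)$ when $\sigma$ stays bounded away from one. We are not aware of an earlier example attaining this classical long-step bound. Our examples do not depend on $\rho$, so their slow convergence never ends.

Section 2 fixes the directions and neighbourhoods. In Section 3 we introduce the examples and study the dependence on $m$. We add the dependence on $\kappa$ in Section 4, and prove the matching upper bounds in Section 5.

## 2. Search directions and neighbourhoods

We write $\operatorname{sym}A:=(A+A^T)/2$, $\operatorname{skew}A:=(A-A^T)/2$ and $X\circ S:=\operatorname{sym}(XS)$. The strictly feasible set and the normalised duality gap are

$$\mathcal F:=\{(X,S)\mid X,S>0,\ MX-S=C\},\qquad \mu:=\langle X,S\rangle/m.$$

For each $\mu>0$ there is exactly one *central point* of $\mathcal F$, defined by $XS=\mu I$.

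Given $(X,S)\in\mathcal F$, a centring parameter $\sigma\in[0,1]$ and an invertible scaling $P$, consider the system

$$\Delta S=M\Delta X,\qquad \operatorname{sym}\big(P(X\Delta S+\Delta X S+XS-\sigma\mu I)P^{-1}\big)=0 \tag{N}$$

for $\Delta X,\Delta S\in\mathcal S_m$. This is the Monteiro–Zhang family. It contains the XS, SX and Nesterov–Todd directions.

Suppose that (N) is non-singular, and put $(\delta X,\delta S):=\alpha(\Delta X,\Delta S)$ for some $\alpha\in(0,1]$. If $(X^+,S^+):=(X+\delta X,S+\delta S)$ lies in $\mathcal F$, we call this update a *Newton step*. The parameters $\sigma$, $\alpha$ and $P$ may change arbitrarily between steps. The trace of (N) gives

$$\mu^+=\nu+\langle\delta X,\delta S\rangle/m\ \ge\ \nu:=(1-\alpha+\alpha\sigma)\mu. \tag{2.1}$$

The step is *unscaled* if $P=I$. In that case

$$X^+\circ S^+=(1-\alpha)X\circ S+\alpha\sigma\mu I+\delta X\circ\delta S. \tag{2.2}$$

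Fix $\gamma\in(0,1)$. The neighbourhoods of [14] are

$$\mathcal N^*_\bullet(\gamma):=\{(X,S)\in\mathcal F\mid \|X\circ S-\mu I\|_\bullet\le\gamma\mu\},\qquad \bullet\in\{F,2,-\infty\},$$

where $\|V\|_{-\infty}:=-\lambda_{\min}(V)$. They satisfy $\mathcal N_F^*(\gamma)\subset\mathcal N_2^*(\gamma)\subset\mathcal N^*_{-\infty}(\gamma)$. We also use the scale-invariant neighbourhood

$$\mathcal N_2(\gamma):=\{(X,S)\in\mathcal F\mid \|X^{1/2}SX^{1/2}-\mu I\|_2\le\gamma\mu\}.$$

If $XSw=\lambda w$ for a unit vector $w$, then $\lambda=\langle w,(X\circ S)w\rangle$. Hence $\lambda_{\min}(XS)\ge\lambda_{\min}(X\circ S)$, and so

$$S\ge(1-\gamma)\mu X^{-1}\quad\text{on }\mathcal N^*_{-\infty}(\gamma)\cup\mathcal N_2(\gamma). \tag{2.3}$$

**Remark 2.1** (The initial gap). Multiplying $C$, $X$ and $S$ by $R>0$ multiplies $\mu$ by $R^2$ and preserves all of the above notions. The smallness conditions on the initial gap below are therefore only a normalisation of $C$.

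## 3. The examples and the dependence on the dimension

Let $n:=m-2\ge1$ and $\tau=\tau(X):=n^{-1/2}\sum_{j\ge3}x_{jj}$. Given $\varepsilon>0$ and $p\ge0$, we define the self-adjoint operator $M$ and the matrix $C$ by

$$\langle X,MX\rangle=\|X\|_F^2+p^2x_{22}^2+2\varepsilon\tau(px_{22}+2x_{12}),\qquad C=e_1e_1^T-e_2e_2^T. \tag{3.1}$$

The equation $S=MX-C$ then says that

$$\begin{aligned}
s_{11}&=x_{11}-1, & s_{22}&=1+(1+p^2)x_{22}+\varepsilon p\tau,\\
s_{12}&=x_{12}+\varepsilon\tau, & s_{jj}&=x_{jj}+\varepsilon(px_{22}+2x_{12})/\sqrt n\quad(j\ge3),
\end{aligned} \tag{3.2}$$

and that $s_{ij}=x_{ij}$ for all other $i<j$.

The idea is as follows. The last $n$ diagonal entries are each of order $\sqrt\mu$, so $\tau$ is of order $\sqrt{n\mu}$. The coupling turns $\tau$ into a rotation of the leading $2\times2$ block. That block lies within about $\mu$ of the curved boundary of the cone, so a straight step can change its angle by only about $\sqrt\mu$. Letting many identical barrier terms steer a few variables is also the idea behind the redundant cubes of [5].

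In this section we fix $\kappa>1$ and take

$$p=0,\qquad \varepsilon=q/\sqrt2,\qquad q:=\frac{\kappa-1}{\kappa+1}. \tag{3.3}$$

As $\tau$ and $\sqrt2x_{12}$ are orthonormal coordinates on $\mathcal S_m$, the eigenvalues of $M$ are $1$ and $1\pm q$. Its condition number is thus $\kappa$.

Consider the affine plane of pairs

$$X=\begin{pmatrix}1+u&-\varepsilon\tau/2\\-\varepsilon\tau/2&u\end{pmatrix}\oplus\frac{\tau}{\sqrt n}I_n,\qquad
S=\begin{pmatrix}u&\varepsilon\tau/2\\\varepsilon\tau/2&1+u\end{pmatrix}\oplus\frac{(1-\varepsilon^2)\tau}{\sqrt n}I_n, \tag{3.4}$$

parametrised by $(u,\tau)$. These pairs satisfy (3.2), and

$$XS=aI_2\oplus bI_n,\qquad b:=(1-\varepsilon^2)\tau^2/n,\qquad a:=u+u^2-Db, \tag{3.5}$$

where

$$D:=\frac{\varepsilon^2n}{4(1-\varepsilon^2)}\in\Big[\frac{q^2n}8,\frac n4\Big].$$

The pair (3.4) belongs to $\mathcal F$ exactly when $u,\tau,a>0$. The equations $a=b=\mu$ have such a solution for every $\mu>0$, so the plane contains the central path. We measure the deviation from it by $r:=1-a/b$. Note that $r<1$ on $\mathcal F$.

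**Lemma 3.1.** *Let $(X,S)\in\mathcal F$ have the form (3.4), with $r\ge0$ and $b\le m^{-2}$. Then every Newton step stays in the plane (3.4). Moreover $b^+=(1-h)^2b$ for some $h$ with $\alpha(1-\sigma)/2\le h\le1/2$, and*

$$r^+\ge(1-\alpha)r+Dh^2. \tag{3.6}$$

*Proof.* Define $(\Delta u,\Delta\tau)$ by

$$2b\,\Delta\tau/\tau=\sigma\mu-b,\qquad (1+2u)\Delta u-2Db\,\Delta\tau/\tau=\sigma\mu-a. \tag{3.7}$$

Let $(\Delta X,\Delta S)$ be the corresponding direction in the plane. Then $\Delta S=M\Delta X$. Differentiating (3.5) gives

$$X\Delta S+\Delta XS=\sigma\mu I-XS.$$

This direction therefore solves (N) for every $P$, and so it is the direction of the step.

Put $h:=-\alpha\Delta\tau/\tau$, so that $b^+=(1-h)^2b$. Since $\mu=(1-2r/m)b$, the first equation in (3.7) gives

$$2h=\alpha\,(1-\sigma+2\sigma r/m).$$

The bracket is a convex combination of $1$ and $2r/m\in[0,1]$. This proves the bounds on $h$, and also that $\alpha r\le mh$. The second equation in (3.7) becomes

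$$(1+2u)\,\alpha\Delta u=\big(\alpha r-(2+2D)h\big)b.$$

Both $\alpha r$ and $(2+2D)h$ lie in $[0,mh]$. Hence $(\alpha\Delta u)^2\le m^2h^2b^2\le h^2b$.

As $a$ and $b$ are quadratic in $(u,\tau)$, we have the exact expansions

$$\begin{aligned}
b^+&=b+\alpha(\sigma\mu-b)+h^2b,\\
a^+&=a+\alpha(\sigma\mu-a)+(\alpha\Delta u)^2-Dh^2b.
\end{aligned}$$

Subtracting and dividing by $b$ gives $(1-h)^2r^+\ge(1-\alpha)r+Dh^2\ge0$. This implies (3.6). □

**Theorem 3.1.** *Let $m\ge3$ and $\kappa>1$, and consider the problem (3.1), (3.3). Suppose that $K$ Newton steps, with arbitrary scalings, lead from a central point with gap $\mu_0\le m^{-2}$ to a point with gap $\mu_K\le\rho\mu_0$, where $\rho\le1/81$. Let $\beta\in[0,1]$ be such that every step has $\sigma\le1-\beta$. Then*

$$K\ge\max\Big\{\frac{q\sqrt{m-2}}{12},\ \frac{\beta q^2(m-2)}{96}\Big\}\,L.$$

*Proof.* We have $r_0=0$, so by induction Lemma 3.1 applies to every step. Since $\mu_K\ge b_K/3$, we get $\prod_i(1-h_i)^2\le3\rho$. Using $-\log(1-h)\le3h/2$ on $[0,1/2]$, we find

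$$T:=\sum_ih_i\ge\tfrac13\log\tfrac1{3\rho}\ge L/4\ge1.$$

By (3.6) and $r^+<1$, every $h_i$ is at most $D^{-1/2}$. Thus $K\ge\sqrt D\,L/4$.

Now let $\beta>0$. Then $\alpha_i\le2h_i/\beta$. Summing (3.6) and applying the Cauchy–Schwarz inequality gives

$$\frac{DT^2}K\le D\sum_ih_i^2\le r_K+\sum_i\alpha_ir_i\le1+\frac{2T}\beta\le\frac{3T}\beta.$$

Thus $K\ge\beta DL/12$. It remains to insert $D\ge q^2n/8$. □

The construction has a linear counterpart. For a linear SDP, Newton steps are defined as before, with the first equation of (N) replaced by the preservation of primal and dual feasibility.

**Corollary 3.1.** *For $m\ge3$, consider the problem*

$$\min x_{22}\quad\text{subject to}\quad X\ge0,\quad x_{11}=1,\quad 2x_{12}+\sum_{j\ge3}x_{jj}=0.$$

*Let $\rho\le1/81$ and $\beta\in[0,1]$. Starting from any central point, reducing the gap by the factor $\rho$ through Newton steps with $\sigma\le1-\beta$ takes at least $\max\{\sqrt{m-2}/6,\ \beta(m-2)/24\}L$ steps.*

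*Proof.* Replace (3.4) by the plane

$$X=\begin{pmatrix}1&-\tau\\-\tau&u\end{pmatrix}\oplus\frac{2\tau}nI_n,\qquad S=\begin{pmatrix}u&\tau\\\tau&1\end{pmatrix}\oplus\tau I_n,$$

on which the primal and dual linear constraints hold. Here $XS=aI_2\oplus bI_n$ with $b=2\tau^2/n$, $a=u-Db$ and $D=n/2$. As $a$ is now linear in $u$, the term $(\alpha\Delta u)^2$ is absent from the proof of Lemma 3.1. The lemma therefore holds with no bound on $b$. The proof of Theorem 3.1 then gives $K\ge\max\{\sqrt D/4,\beta D/12\}L$. □

## 4. The dependence on the condition number

We now use (3.1) with

$$\varepsilon=(1-\kappa^{-1})/8,\qquad p=\sqrt{(\kappa-1)/2}. \tag{4.1}$$

We have

$$|2\tau(px_{22}+2x_{12})|\le2\tau^2+p^2x_{22}^2+4x_{12}^2\le2\big(\|X\|_F^2+p^2x_{22}^2\big).$$

The spectrum of $M$ thus lies between $1-2\varepsilon\ge3/4$ and $(1+2\varepsilon)(1+p^2)$. Its condition number is at most $(1+p^2)/(1-4\varepsilon)=\kappa$.

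In this section, the constants in $O(\cdot)$ and the threshold $\bar\mu\in(0,1]$ depend only on $m$, $\kappa$ and $\gamma$. We decrease $\bar\mu$ finitely many times. We write $X_g$ and $S_g$ for the leading $2\times2$ blocks. With $v:=(e_1+e_2)/\sqrt2$, we define two quadratic forms in $(X,S)$:

$$f(X,S):=\langle v,(X\circ S)v\rangle=\langle Xv,Sv\rangle,\qquad f_0(X,S):=\tfrac12(\det X_g+\det S_g).$$

The next two lemmas show that these forms are small on the neighbourhoods, but strongly concave along chords.

**Lemma 4.1.** *Let $(X,S)\in\mathcal N^*_{-\infty}(\gamma)\cup\mathcal N_2(\gamma)$ have gap $\mu\le\bar\mu$. Then*

$$x_{11}-1,\ x_{22},\ s_{11},\ s_{22}-1-\varepsilon p\tau=O(\mu),\qquad x_{ij}=s_{ij}=O(\mu^{3/4})\quad(i\le2<j), \tag{4.2}$$

*and*

$$\tfrac{1-\gamma}2\sqrt{n\mu}\le\tau\le2\sqrt{n\mu}. \tag{4.3}$$

*On $\mathcal N^*_{-\infty}(\gamma)$ we further have $x_{12}+s_{12}=O(\mu)$. On $\mathcal N_2(\gamma)$ we have $0\le f_0\le2\mu$.*

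*Proof.* The pair $\hat X=e_1e_1^T$, $\hat S=e_2e_2^T$ satisfies $M\hat X-\hat S=C$. Hence

$$\tfrac34\|X-\hat X\|_F^2\le\langle X-\hat X,S-\hat S\rangle=m\mu-x_{22}-s_{11}.$$

It follows that $x_{22}$ and $s_{11}$ are $O(\mu)$, and that $X-\hat X$ and $S-\hat S$ are $O(\sqrt\mu)$. As $\tau\le\|X-\hat X\|_F$ and $m\le3n$, the upper bound in (4.3) also follows. For $j\ge3$, both $s_{1j}^2\le s_{11}s_{jj}$ and $x_{2j}^2\le x_{22}x_{jj}$ are $O(\mu^{3/2})$. Together with (3.2), this proves (4.2).

Let $\eta:=x_{12}+s_{12}=2x_{12}+\varepsilon\tau$. On $\mathcal N^*_{-\infty}(\gamma)$, the matrix $X\circ S$ is positive definite with trace $m\mu$, so its entries are $O(\mu)$. Since $2(X\circ S)_{12}=\eta+O(\mu)$, we get $\eta=O(\mu)$.

On $\mathcal N_2(\gamma)$ we have $SXS\le(1+\gamma)\mu S$ and $XSX\le(1+\gamma)\mu X$. By (4.2),

$$\begin{aligned}
(SXS)_{22}&=x_{22}+2x_{12}s_{12}+s_{12}^2+O(\mu^{3/2})=\det X_g+\eta^2+O(\mu^{3/2}),\\
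(XSX)_{11}&=s_{11}+2x_{12}s_{12}+x_{12}^2+O(\mu^{3/2})=\det S_g+\eta^2+O(\mu^{3/2}).
\end{aligned}$$

Both entries are at most $(1+\gamma)\mu+O(\mu^{3/2})$. For small $\bar\mu$ we obtain $0\le f_0\le2\mu$ and $\eta^2\le2\mu$.

In both cases, (3.2) gives for $j\ge3$ and small $\bar\mu$ that

$$s_{jj}=x_{jj}+\varepsilon(px_{22}+\eta-\varepsilon\tau)/\sqrt n\le x_{jj}+\sqrt\mu.$$

By (2.3) and $(X^{-1})_{jj}\ge1/x_{jj}$, we also have $x_{jj}s_{jj}\ge(1-\gamma)\mu$. These two inequalities force $x_{jj}\ge\frac{1-\gamma}2\sqrt\mu$. Summing over $j\ge3$ gives the lower bound in (4.3). □

**Lemma 4.2.** *Let $(\delta X,\delta S)$ be the difference of two points with gaps at most $\mu_*\le\bar\mu$, and let $\delta\tau:=\tau(\delta X)$. If both points lie in $\mathcal N^*_{-\infty}(\gamma)$, then*

$$f(\delta X,\delta S)=-\tfrac14\varepsilon^2(1+p)(\delta\tau)^2+O(\mu_*^{3/2}). \tag{4.4}$$

*If both lie in $\mathcal N_2(\gamma)$, then*

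$$f_0(\delta X,\delta S)\le-\tfrac14\varepsilon^2(\delta\tau)^2+O(\mu_*^{3/2}). \tag{4.5}$$

*Proof.* In the first case, Lemma 4.1 and (3.2) give

$$\delta X_g=-\frac{\varepsilon\,\delta\tau}2\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\mu_*),\qquad
\delta S_g=\frac{\varepsilon\,\delta\tau}2\begin{pmatrix}0&1\\1&2p\end{pmatrix}+O(\mu_*).$$

Here $\delta\tau=O(\sqrt{\mu_*})$, and the last $n$ components of $\delta Xv$ and $\delta Sv$ are $O(\mu_*^{3/4})$. Computing $\langle\delta Xv,\delta Sv\rangle$ gives (4.4).

In the second case, (4.2) gives

$$2f_0(\delta X,\delta S)=-(\delta x_{12})^2-(\delta s_{12})^2+O(\mu_*^{3/2}).$$

Since $\delta s_{12}-\delta x_{12}=\varepsilon\,\delta\tau$, the two squares add up to at least $\varepsilon^2(\delta\tau)^2/2$. □

To state the bounds, we set

$$\Lambda_0:=\tfrac1{32}(1-\gamma)(1-\kappa^{-1})\sqrt{m-2},\qquad\Lambda:=(\kappa/2)^{1/4}\Lambda_0,\qquad\rho_\gamma:=\Big(\frac{1-\gamma}4\Big)^4.$$

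The bounds (4.3) have two consequences. First, since $1+p\ge\sqrt{\kappa/2}$,

$$\frac{\varepsilon^2(1+p)}{4\mu}\ge\frac{\Lambda^2}{\tau^2}\qquad\text{and}\qquad\frac{\varepsilon^2}{4\mu}\ge\frac{\Lambda_0^2}{\tau^2}. \tag{4.6}$$

Second, if the gap falls from $\mu_0\le\bar\mu$ to at most $\rho\mu_0$, with $\rho\le\rho_\gamma$, then

$$\log\frac{\tau_{\rm start}}{\tau_{\rm end}}\ge\log\frac{1-\gamma}{4\sqrt\rho}\ge\frac L4. \tag{4.7}$$

Our first bound concerns unscaled Newton steps. Only the iterates are constrained, and they may use the widest of the three neighbourhoods.

**Theorem 4.1.** *Let $m\ge3$, $\kappa>1$ and $\rho\le\rho_\gamma$, and consider the problem (3.1), (4.1). Suppose that $K$ unscaled Newton steps lead from a point of $\mathcal N_2^*(\gamma)$ with gap $\mu_0\le\bar\mu$ to a point with gap $\mu_K\le\rho\mu_0$. Assume that all iterates lie in $\mathcal N^*_{-\infty}(\gamma)$, and that for some $\beta\in[0,1]$ every step satisfies*

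$$\mu^+\le(1-\beta\alpha)\mu. \tag{4.8}$$

*Then*

$$K\ge\max\{\Lambda/8,\ \beta\Lambda^2/48\}\,L.$$

For $\beta=0$, condition (4.8) only says that the gap does not increase.

*Proof.* We may assume that $K$ is the first index with $\mu_K\le\rho\mu_0$. Consider one step. By (2.1), $m\mu^+\ge\langle\delta X,\delta S\rangle\ge\frac34(\delta\tau)^2$. With (4.3), this gives $\tau\le\tau^++|\delta\tau|=O(\sqrt{\mu^+})$, and hence $\mu=O(\mu^+)$.

By (2.2) and (4.4),

$$f^+=(1-\alpha)f+\alpha\sigma\mu-\tfrac14\varepsilon^2(1+p)(\delta\tau)^2+O(\mu^{3/2}).$$

We divide by $\mu^+$, which is at least $\max\{1-\alpha,\sigma\}\mu$ by (2.1). Put $\phi:=f/\mu\ge0$ and $\ell:=\max\{0,\log(\tau/\tau^+)\}\le|\delta\tau|/\tau^+$. Using (4.6) at the new point, we obtain

$$\phi^+\le\phi+\alpha-\Lambda^2\ell^2+O(\sqrt{\bar\mu}).$$

We take $\bar\mu$ so small that the last term is at most $\vartheta:=\min\{1,\Lambda^{-2}\}$.

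Initially $\phi\le2$, and $\sum_i\ell_i\ge L/4$ by (4.7). Summation and the Cauchy–Schwarz inequality give

$$\frac{\Lambda^2L^2}{16K}\le2+\sum_i\alpha_i+K\vartheta. \tag{4.9}$$

The right-hand side is at most $4K$, so $K\ge\Lambda L/8$.

For the second bound we may assume that $\beta>0$ and $K\le\Lambda^2L$. Since $\mu_{K-1}>\rho\mu_0$, condition (4.8) gives $\sum_i\alpha_i\le1+L/\beta$. As $L\ge3$, the right-hand side of (4.9) is at most $3+L/\beta+L\le3L/\beta$. Hence $K\ge\beta\Lambda^2L/48$. □

Our second bound places no restriction on the directions, and does not require the gap to be monotone.

**Theorem 4.2.** *Let $m\ge3$, $\kappa>1$ and $\rho\le\rho_\gamma$, and consider the problem (3.1), (4.1). Suppose that a polygonal path with $K$ segments leads from a point with gap $\mu_0\le\bar\mu$ to a point with gap at most $\rho\mu_0$.*

1. *If the path lies in $\mathcal N_2^*(\gamma)$, then $K\ge\Lambda L/16$.*
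2. *If the path lies in $\mathcal N_2(\gamma)$, then $K\ge\Lambda_0L/16$.*

*Proof.* We discard the part of the path before the last point with gap $\mu_0$. Then $\mu\le\bar\mu$ throughout. By (4.7), the first claim follows if $\log\tau$ decreases by at most $4/\Lambda$ along each segment.

Suppose instead that a segment has end values $\tau'>\tau''$ with $\ell:=\log(\tau'/\tau'')>4/\Lambda$. Then $\tau'=O(|\delta\tau|)$, so by (4.3) the larger of the two end gaps is $O((\delta\tau)^2)$. For small $\bar\mu$, (4.4) therefore gives

$$f(\delta X,\delta S)\le-\tfrac18\varepsilon^2(1+p)(\delta\tau)^2.$$

Along the segment, $f$ is a quadratic polynomial in $\tau$ with leading coefficient $f(\delta X,\delta S)/(\delta\tau)^2$. It is non-negative at both ends. Hence

$$f\ge\tfrac18\varepsilon^2(1+p)(\tau'-\tau)(\tau-\tau'').$$

At $\tau=\sqrt{\tau'\tau''}$, the product of the last two factors is $4\tau^2\sinh^2(\ell/4)\ge\tau^2\ell^2/4$. At this point (4.6) gives $f/\mu\ge\Lambda^2\ell^2/8>2$. But $f\le(1+\gamma)\mu$ on $\mathcal N_2^*(\gamma)$, a contradiction.

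For the second claim we repeat the argument with $f_0$ and $\Lambda_0$, using (4.5) and $0\le f_0\le2\mu$. □

## 5. The method and its exact rate

We return to an arbitrary problem (Q) with condition number at most $\kappa$. The method of [14] is the following, except that we do not impose its restriction $\sigma\le m/(m+\gamma)$.

**Algorithm 5.1.** Fix $\gamma,\sigma\in(0,1)$. Repeatedly take the unscaled Newton step of length

$$\alpha=\min\big\{1,\ \sigma\gamma\mu/(2\|\Delta X\|_F\|\Delta S\|_F)\big\}.$$

Since $\Delta S=M\Delta X$, we have $\lambda_{\min}(M)\|\Delta X\|_F^2\le\langle\Delta X,\Delta S\rangle$ and $\|\Delta S\|_F^2\le\lambda_{\max}(M)\langle\Delta X,\Delta S\rangle$. Therefore

$$\|\Delta X\|_F\|\Delta S\|_F\le\sqrt\kappa\,\langle\Delta X,\Delta S\rangle. \tag{5.1}$$

We bound the inner product in two ways. The first is a quantitative form of the existence argument of Shida, Shindoh and Kojima [12].

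**Lemma 5.1.** *On $\mathcal N^*_{-\infty}(\gamma)$, the system (N) with $P=I$ is non-singular, and*

$$\langle\Delta X,\Delta S\rangle\le\frac{\|\sigma\mu I-X\circ S\|_F^2}{2(1-\gamma)\mu}.$$

*Proof.* Suppose that $\Delta S=M\Delta X$ and $X\circ\Delta S+S\circ\Delta X=R$. As $X>0$, we may write $\Delta X=X\circ Y$ with $Y\in\mathcal S_m$. Then

$$\begin{aligned}
\langle Y,R\rangle&=\langle\Delta X,\Delta S\rangle+\tfrac12\operatorname{tr}(SYXY)+\tfrac12\langle Y^2,X\circ S\rangle\\
&\ge\langle\Delta X,\Delta S\rangle+\tfrac12(1-\gamma)\mu\|Y\|_F^2.
\end{aligned}$$

Young's inequality gives $\langle\Delta X,\Delta S\rangle\le\|R\|_F^2/(2(1-\gamma)\mu)$. The choice $R=0$ proves non-singularity, and $R=\sigma\mu I-X\circ S$ gives the bound. □

This alone does not yield the exponent $1/4$. For that we show that the iterates stay much closer to the central path in the scale-invariant distance

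$$d(X,S):=\|X^{1/2}SX^{1/2}-\mu I\|_F/\mu$$

than the neighbourhood requires. The argument is Monteiro's [7], with orthogonality replaced by $\langle\Delta X,\Delta S\rangle\ge0$. It rests on the identity

$$\operatorname{tr}(A^2)=\|\operatorname{sym}A\|_F^2-\|\operatorname{skew}A\|_F^2. \tag{5.2}$$

Taking $A=XS-\mu I$ in (5.2) shows that $d(X,S)\le\|X\circ S-\mu I\|_F/\mu$. From now on we write $t:=(1-\sigma)\sqrt m$.

**Lemma 5.2.** *Let $(X,S)\in\mathcal F$ and $d(X,S)\le t\le1/10$. Then (N) with $P=I$ is non-singular, and $\langle\Delta X,\Delta S\rangle\le\frac{25}8t^2\mu$. For every $\alpha\in(0,1]$, the new point lies in $\mathcal F$ and satisfies*

$$d(X^+,S^+)\le t,\qquad \mu^+\le\big(1-\alpha(1-\sigma)/2\big)\mu.$$

*Proof.* Given a solution of (N), put

$$U:=X^{-1/2}\Delta XX^{-1/2},\qquad V:=X^{1/2}\Delta SX^{1/2}/\mu,\qquad W:=X^{1/2}SX^{1/2}/\mu,$$

and $\omega:=(\|U\|_F^2+\|V\|_F^2)^{1/2}$. By (N), the matrix

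$$G:=V+UW+W-\sigma I=\mu^{-1}X^{-1/2}(X\Delta S+\Delta XS+XS-\sigma\mu I)X^{1/2}$$

is similar to a skew-symmetric matrix. Thus $\operatorname{tr}(G^2)\le0$, and (5.2) gives

$$\|\operatorname{sym}G\|_F\le\|\operatorname{skew}G\|_F=\|\operatorname{skew}(U(W-I))\|_F\le t\omega.$$

Since $\langle U,V\rangle\ge0$, we obtain

$$\omega\le\|U+V\|_F\le\|\operatorname{sym}G\|_F+\|U(W-I)\|_F+\|W-\sigma I\|_F\le2t\omega+2t.$$

For the homogeneous system the term $W-\sigma I$ is absent, so $\omega=0$. This proves non-singularity. In general $\omega\le5t/2$, and so $\langle\Delta X,\Delta S\rangle\le\mu\omega^2/2\le\frac{25}8t^2\mu$.

The last term in the identity (2.1) is then at most $\frac{25}8\alpha^2(1-\sigma)^2\mu\le\alpha(1-\sigma)\mu/2$. This gives the bound on $\mu^+$. As $\omega\le1/4$ and $W\ge\frac9{10}I$, both $I+\alpha U$ and $W+\alpha V$ are positive definite. Hence the new point lies in $\mathcal F$.

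Finally, with $\nu$ from (2.1),

$$\mu^{-1}X^{-1/2}(X^+S^+-\nu I)X^{1/2}=(1-\alpha)(W-I)+\alpha G+\alpha^2UV.$$

Here $\|G\|_F+\|UV\|_F\le\sqrt2t\omega+\omega^2/2\le7t^2\le\sigma t$. The right-hand side thus has Frobenius norm at most $t\nu/\mu$. By (5.2), $\sum_j(\lambda_j(X^+S^+)-\nu)^2\le t^2\nu^2$. Replacing $\nu$ in this sum by the mean eigenvalue $\mu^+$ can only decrease it. Since $\nu\le\mu^+$, we get $d(X^+,S^+)\le t$. □

**Theorem 5.1.** *Suppose that $t\ge\gamma$ or $t\le1/10$, and start Algorithm 5.1 in $\mathcal N_F^*(\min\{\gamma,t\})$. Then the polygonal path through its iterates lies in $\mathcal N_F^*(\gamma)$, and (4.8) holds with $\beta=(1-\sigma)/2$. The gap is reduced by the factor $\rho$ within*

$$\left\lceil\max\Big\{\frac2{1-\sigma},\ \frac{14(1-\sigma)m\sqrt\kappa}{\sigma\gamma(1-\gamma)}\Big\}L\right\rceil \tag{5.3}$$

*iterations.*

*Proof.* Let $(X,S)\in\mathcal N_F^*(\gamma)$. The direction exists by Lemma 5.1. For every step length $\alpha$ up to the one chosen, (2.1) and (2.2) give

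$$\|X^+\circ S^+-\mu^+I\|_F\le(1-\alpha)\gamma\mu+\alpha^2\|\Delta X\|_F\|\Delta S\|_F\le\gamma\nu\le\gamma\mu^+.$$

In particular $X^+\circ S^+>0$ along the segment, so neither factor becomes singular. The segment therefore lies in $\mathcal N_F^*(\gamma)$.

Suppose that $t\ge\gamma$. Then $\|\sigma\mu I-X\circ S\|_F^2\le(t^2+\gamma^2)\mu^2\le2t^2\mu^2$, so Lemma 5.1 gives $\langle\Delta X,\Delta S\rangle\le t^2\mu/(1-\gamma)$. The choice of $\alpha$ also gives

$$\langle\delta X,\delta S\rangle/m\le\alpha\sigma\gamma\mu/(2m)\le\alpha(1-\sigma)\mu/2. \tag{5.4}$$

By (2.1), this is (4.8) with $\beta=(1-\sigma)/2$.

Suppose instead that $t\le1/10$. Then $d\le t$ at the starting point, so Lemma 5.2 applies to every step by induction. It again gives (4.8).

In both cases, (5.1) shows that

$$\alpha\ge\min\Big\{1,\ \frac{\sigma\gamma(1-\gamma)}{7\sqrt\kappa\,t^2}\Big\}.$$

Together with (4.8), this proves (5.3). □

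We can now match the two sides.

**Corollary 5.1.** *Let $m\ge3$, $\kappa\ge2$, $\rho\le\rho_\gamma$ and $\beta\in[0,1/4]$. Take the worst case over all problems (Q) with condition number at most $\kappa$ and all central starting points. Up to factors depending only on $\gamma$, the following hold.*

1. *The least number of unscaled Newton steps that satisfy (4.8), have their iterates in $\mathcal N^*_\bullet(\gamma)$, and reduce the gap by the factor $\rho$ is*
$$\big(\sqrt m\,\kappa^{1/4}+\beta m\sqrt\kappa\big)L,\qquad \bullet\in\{F,2,-\infty\}.$$
2. *The least number of segments of a polygonal path in $\mathcal N_F^*(\gamma)$, or in $\mathcal N_2^*(\gamma)$, that achieves this reduction is $\sqrt m\,\kappa^{1/4}L$.*

*Algorithm 5.1 attains both orders for a suitable $\sigma$.*

*Proof.* The lower bounds are Theorems 4.1 and 4.2. For the upper bounds, take $t=\max\{2\beta\sqrt m,\kappa^{-1/4}/10\}$ if this is at most $1/10$. Otherwise take $t=\max\{2\beta\sqrt m,\gamma\}$. In both cases $(1-\sigma)/2\ge\beta$, $\sigma\ge2/5$, and

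$$\kappa^{-1/4}/10\le t\le\kappa^{-1/4}+20\beta\sqrt m.$$

The bound (5.3) is $O\big((\sqrt m/t+t\sqrt{m\kappa})L\big)$, which proves the first claim. The choice $\beta=0$ proves the second. □

**Remark 5.1** (The original parameters). For $\sigma=1-\gamma/\sqrt m$, Theorems 4.1 and 5.1 give the exact order $\sqrt{m\kappa}\,L$ when $\kappa\ge2$. For fixed $\sigma\le m/(m+\gamma)$, inequality (5.4) still holds. The proof of Theorem 5.1 then also works in $\mathcal N_2^*(\gamma)$, with the estimate $\|\sigma\mu I-X\circ S\|_F^2\le2m\mu^2$. It gives $O(m\sqrt\kappa L)$, which matches Theorem 4.1. In either case, no line search that keeps (4.8) with $\beta=(1-\sigma)/2$ improves the order, even if it uses all of $\mathcal N^*_{-\infty}(\gamma)$.

**Remark 5.2** (Leaving the neighbourhoods). By Lemma 5.2, full unscaled steps with $t=1/10$ from a central point need at most $\lceil20\sqrt mL\rceil$ iterations for every $\kappa$, as in [7] for linear SDPs. This matches the first bound of Theorem 3.1. The factor $\kappa^{1/4}$ is thus the price of the neighbourhoods $\mathcal N^*_\bullet(\gamma)$, and not of the unscaled direction.

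**Remark 5.3** (Scope). Our examples are not strictly complementary, since $\operatorname{rank}\hat X+\operatorname{rank}\hat S=2<m$. They say nothing about random problems such as those tested in [14]. Theorems 3.1 and 4.1 do not cover higher-order corrections. Theorem 4.2 covers them when the iterates are joined by segments within the neighbourhood. Searches along curved arcs are not covered.

## References

1. F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM Journal on Optimization **8** (1998), 746–768.
2. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry **2** (2018), 140–178.
3. X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, *Interior point methods are not worse than Simplex*, arXiv:2206.08810.
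4. D. Bertsimas and X. Luo, *On the worst case complexity of potential reduction algorithms for linear programming*, Mathematical Programming **77** (1997), 321–333.
5. A. Deza, E. Nematollahi and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Mathematical Programming **113** (2008), 1–14.
6. M. Kojima, S. Shindoh and S. Hara, *Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices*, SIAM Journal on Optimization **7** (1997), 86–125.
7. R. D. C. Monteiro, *Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions*, SIAM Journal on Optimization **8** (1998), 797–812.
8. R. D. C. Monteiro and T. Tsuchiya, *Polynomiality of primal-dual algorithms for semidefinite linear complementarity problems based on the Kojima–Shindoh–Hara family of directions*, Mathematical Programming **84** (1999), 39–53.
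9. R. D. C. Monteiro and Y. Zhang, *A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming*, Mathematical Programming **81** (1998), 281–299.
10. M. Mut and T. Terlaky, *A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes*, Optimization Online (2014).
11. Yu. E. Nesterov and M. J. Todd, *On the Riemannian geometry defined by self-concordant barriers and interior-point methods*, Foundations of Computational Mathematics **2** (2002), 333–361.
12. M. Shida, S. Shindoh and M. Kojima, *Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP*, SIAM Journal on Optimization **8** (1998), 387–396.
13. M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research **62** (1996), 233–252.
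14. T. Valkonen, *A method for weighted projections to the positive definite cone*, Optimization **64** (2015).
15. A. Vladu, *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, arXiv:2504.20619.
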